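# A Short Proof of the Regret Bound for Distributed Online Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online linear quadratic (LQ) control, agents with identical linear dynamics try to minimize a sum of time-varying costs, of which each agent sees only its own. Chang and Shahrampour showed that projected gradient descent on steady-state covariances gives every agent regret $O((1-\beta)^{-1/2}\sqrt T)$, where $T$ is the horizon and $1-\beta$ is the spectral gap of the network. Their proof rests on the theory of sequential strong stability. We give a self-contained proof, for the same algorithm and step size, that does without this theory. We bound the true covariance by a scalar multiple of the planned covariance and control the scalar by a short induction. The argument also needs a weaker condition on the horizon than the original proof.

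## I. Introduction

Online LQ control asks for a controller that performs well when quadratic costs change arbitrarily and are disclosed only after each action. Cohen et al. [1] approached it by running online gradient descent over the feasible set of a semi-definite program (SDP), whose points are steady-state covariances of the state and the action. Chang and Shahrampour [2] extended the method to networks and bounded the regret of each agent.

The difficulty is that the policy changes in every round, so the system need not be in the steady state for which the algorithm plans. Both papers bound the norm of the difference between the true and planned covariances. To do so, one shows that each closed-loop matrix is similar to a contraction, that consecutive similarity transformations are close, and that products of closed-loop matrices therefore decay. One then unrolls the error recursion, and bounds the feedback gains to pass from states to actions.

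This paper replaces those steps with one observation. If the true state covariance is at most $(1+e)X$, where $X$ is the planned one and $e\ge0$, then a round later it is at most $(1+e)X-eW$, where $W$ is the noise covariance. The margin $eW$ pays for the next change of plan. The same factor $1+e$ bounds the joint covariance of state and action, and hence the cost. With the inequalities reversed, the observation also handles the benchmark.

We prove the required gradient descent estimate as well, so no result of the cited papers is assumed. The whole proof is Appendix A. Appendix B is not needed for it, and concerns a misprint in the horizon condition of [2].

### A. Related Work

**Online LQ Control:** The SDP, the extraction of a policy from a feasible point, and sequential strong stability are due to Cohen et al. [1], who follow Even-Dar et al. [3] in comparing actual costs with steady-state costs. We keep that comparison. Inequality (3) and the feasibility of the benchmark also come from [1]. Xu [4] gives a general reduction of online control to learning with switching costs, which yields a different controller.

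**Covariance Bounds for Changing Policies:** Using a Lyapunov margin to absorb slow variation is a classical idea [5]. Qu et al. [6] stabilize time-varying systems by adding a state covariance constraint to the SDP. Apart from [1], the closest statement to our Lemma 2 that we know is Lemma 1 of Hutchinson et al. [7], which also allows model error. It is one-sided too, but it is additive, is expressed through strong stability constants, and assumes variation of order $\sigma^4/\nu$ per round in our notation, as does [1]. Our bound is multiplicative and permits variation $\sigma^2/2$.

**Distributed Online Optimization and Control:** Our analysis of the iterates is the standard one, combining the potential of Zinkevich [8] with a consensus estimate as in [9], [10]. We claim no novelty for it. Later work treats unknown dynamics [11], again through sequential strong stability, and adversarial disturbances [12], with another algorithm and logarithmic factors in the regret.

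## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm; Frobenius norm |
| $A\bullet B$ | $\mathrm{Tr}(A^\top B)$ |
| $A\preceq B$ | $B-A$ is positive semi-definite |
| $\Pi_{\mathcal S}$ | Frobenius projection onto $\mathcal S$ |

### B. Distributed Online LQ Control

Agent $i\in[m]$ has state $x_{i,t}\in\mathbb R^d$ and action $u_{i,t}\in\mathbb R^k$, with
$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t}.$$
The noises $w_{i,t}\sim\mathcal N(0,W)$ are independent of each other and of the initial states. We assume $W\succeq\sigma^2I$ with $\sigma>0$, and $\mathrm{Tr}(W)\le\lambda^2$.

After acting in round $t$, agent $i$ learns positive definite matrices $Q_{i,t}$ and $R_{i,t}$, each of trace at most $C$. As in [1] and in the analysis of [2], the cost sequence is arbitrary but fixed in advance. Put
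$$L_{i,t}=\mathrm{diag}(Q_{i,t},R_{i,t}),\qquad L_t=\sum_{i=1}^mL_{i,t}.$$
Then $\|L_{i,t}\|_F\le\sqrt2C$ and $0\preceq L_t\preceq mCI$.

**Centralized Benchmark:** Along any trajectory, let $\widehat X_t$ and $\widehat\Sigma_t$ be the second moment matrices of $x_t$ and of the stacked vector $(x_t,u_t)$. The expected network cost of the trajectory is $\sum_{t=1}^TL_t\bullet\widehat\Sigma_t$. For a fixed controller $u_t=K^sx_t$, we denote this cost by $J_T(K^s)$.

**Regret Definition:** Let $J_T^j(\mathcal A)$ be the expected network cost along the trajectory of agent $j$ under an algorithm $\mathcal A$. The individual regret against $K^s$ is
$$\mathrm{Regret}^j_T(\mathcal A)=J_T^j(\mathcal A)-J_T(K^s).$$

**Network Structure:** Agents communicate over a connected network with a doubly stochastic weight matrix $P$. As in [2], its second largest singular value is $\beta<1$ (we set $\beta=0$ if $m=1$). Thus $\|P^\top v\|\le\beta\|v\|$ whenever the entries of $v$ sum to zero.

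### C. Strong Stability

The following notion serves only to specify the benchmark.

**Definition 1** ([1]). A controller $K$ is *$(\kappa,\gamma)$-strongly stable* if $\|K\|\le\kappa$ and $A+BK=H\Lambda H^{-1}$ for some $H,\Lambda$ with $\|\Lambda\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$.

### D. SDP Relaxation for LQ Control

For $\nu\ge\sigma^2$, the feasible set of the SDP of [1] is the compact convex set
$$\mathcal S=\left\{\Sigma=\begin{pmatrix}\Sigma_{xx}&\Sigma_{xu}\\ \Sigma_{ux}&\Sigma_{uu}\end{pmatrix}\succeq0:\ \mathrm{Tr}(\Sigma)\le\nu,\ \ \Sigma_{xx}=(A\ B)\Sigma(A\ B)^\top+W\right\}.\tag{1}$$
Given $\Sigma\in\mathcal S$, write $X=\Sigma_{xx}$, $K=\Sigma_{ux}X^{-1}$ and $V=\Sigma_{uu}-KXK^\top$. The Schur complement $V$ is positive semi-definite, and
$$\Sigma=\begin{pmatrix}I\\K\end{pmatrix}X\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&V\end{pmatrix}.\tag{2}$$
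To *play* $\Sigma$ in state $x$ is to take the action $u=Kx+v$, with fresh noise $v\sim\mathcal N(0,V)$. By (1), $W\preceq X\preceq\nu I$, and so
$$\frac{\sigma^2}{\nu}X\preceq W\preceq X.\tag{3}$$

The next two lemmas take the place of sequential strong stability. Throughout, $q=1-\sigma^2/(2\nu)$.

**Lemma 1.** *Suppose $\Sigma\in\mathcal S$ is played in round $t$, and let $X=\Sigma_{xx}$. If $e\ge0$ and $\widehat X_t\preceq(1+e)X$, then*
$$\widehat\Sigma_t\preceq(1+e)\Sigma\qquad\text{and}\qquad\widehat X_{t+1}\preceq(1+e)X-eW.$$
*For $e\le0$, the same holds with all three matrix inequalities reversed.*

**Lemma 2.** *Suppose $\Sigma_1,\Sigma_2,\ldots\in\mathcal S$ are played in turn, and let $X_t=(\Sigma_t)_{xx}$. If $X_t-X_{t+1}\preceq\frac\varepsilon2W$ for all $t$, where $0\le\varepsilon\le1$, then*
$$\widehat\Sigma_t\preceq(1+\varepsilon+hq^{t-1})\,\Sigma_t,\qquad\text{where } h=\|\widehat X_1\|/\sigma^2 .$$

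## III. Algorithm and Theoretical Results

### A. Algorithm

We analyze the algorithm of [2] without modification.

> **Algorithm 1** (Chang and Shahrampour). All agents start from the same point $\Sigma_{i,1}=\Sigma_1\in\mathcal S$ and from centered Gaussian states. In round $t=1,\dots,T$, each agent $i$:
>
> 1. plays $\Sigma_{i,t}$ and observes $L_{i,t}$;
> 2. forms the neighborhood average $Y_{i,t}=\sum_lP_{li}\Sigma_{l,t}$;
> 3. sets $\Sigma_{i,t+1}=\Pi_{\mathcal S}[Y_{i,t}-\eta L_{i,t}]$.

The iterates do not depend on the states, so they are deterministic.

### B. Theoretical Result: Regret Bound

**Theorem 3** (Theorem 2 of [2], with explicit constants). *Given $\kappa>1$ and $0<\gamma<1$, run Algorithm 1 with $\nu=2\kappa^4\lambda^2/\gamma$ and $\eta=1/\sqrt{\rho T}$, where*
$$\rho=4mC^2\Big(3+\frac{4\sqrt m}{1-\beta}\Big)+mC\Big(1+\frac{\nu}{\sigma^2}\Big)\frac{16\sqrt{2m}\,C\nu}{(1-\beta)\sigma^2}.$$
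*Fix an agent $j$ and a $(\kappa,\gamma)$-strongly stable $K^s$, and put*
$$h=\frac{\|\mathrm E[x_{j,1}x_{j,1}^\top]\|}{\sigma^2},\qquad T_*=\frac{32\,mC^2}{\sigma^4(1-\beta)^2\rho}.$$
*For every $T\ge T_*$,*
$$\mathrm{Regret}^j_T(\mathcal A)\le(m\nu^2+1)\sqrt{\rho T}+\frac{2mC\nu^2(1+h)}{\sigma^2}.\tag{4}$$
*For the finitely many $T<T_*$, the regret is at most $mC\nu(1+h)(\nu/\sigma^2)^{T_*}$. In particular,*
$$\mathrm{Regret}^j_T(\mathcal A)=O\big((1-\beta)^{-1/2}\sqrt T\big).$$

As in [2], the $O(\cdot)$ hides $m$, $C$, $\nu$, $\sigma$ and the initial covariance. On the range $T\ge T_*$, its constant does not depend on $\beta$.

**The Horizon Condition:** The theorem in [2] is printed for
$$T\ge T_0=\Big(\frac{4\sqrt2\,\nu C}{\sigma^4(1-\beta)\rho^{1/2}}\Big)^2,$$
while the last line of its proof assumes $T\ge mT_0$. Since $T_*=(\sigma^2/\nu)^2\,mT_0$, bound (4) covers every horizon treated by that proof. It covers all $T\ge T_0$ when $m\le\nu^2/\sigma^4$. For larger $m$, the remaining horizons fall under the second bound of Theorem 3, which is independent of $T$ and of the costs but depends on $\beta$. No proof can remove that dependence.

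**Proposition 4.** *There is a fixed system, with fixed $m,C,\kappa,\gamma$, and a family of networks and costs with $\beta\to1$, such that $T_0=\Theta(1/(1-\beta))$ and some agent has regret $e^{\Omega(1/(1-\beta))}$ at $T=\lceil T_0\rceil$.*

## IV. Conclusion

A regret bound needs only an upper bound on the learner's covariance and a lower bound on the benchmark's. In multiplicative form, both follow from the SDP constraint by induction on one scalar. This proves the theorem of Chang and Shahrampour with no estimate on the learner's gains, its closed-loop matrices or their products. It would be of interest to adapt the argument to unknown dynamics [7], [11], where the constraint holds only approximately.

## Appendix A: Proof of the Regret Bound

***Proof of Lemma 1:*** The matrix $\widehat\Sigma_t$ is given by (2) with $\widehat X_t$ in place of $X$. Hence
$$\widehat\Sigma_t-(1+e)\Sigma=\begin{pmatrix}I\\K\end{pmatrix}\big(\widehat X_t-(1+e)X\big)\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}-e\begin{pmatrix}0&0\\0&V\end{pmatrix}\preceq0 .$$
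The dynamics and (1) then give
$$\widehat X_{t+1}=(A\ B)\widehat\Sigma_t(A\ B)^\top+W\preceq(1+e)(X-W)+W=(1+e)X-eW.$$
In the reversed case, both displays hold with $\succeq$. ∎

***Proof of Lemma 2:*** Let $r=hq^{t-1}$ and $e=\varepsilon+r$. By Lemma 1, it suffices to show $\widehat X_t\preceq(1+e)X_t$. This holds at $t=1$ because $X_1\succeq\sigma^2I$. If it holds at $t$, then
$$\begin{aligned}\widehat X_{t+1}&\preceq(1+e)X_t-eW\\&\preceq(1+e)X_{t+1}-\tfrac r2W\\&\preceq(1+\varepsilon+qr)X_{t+1}.\end{aligned}$$
The first line is Lemma 1. The second uses the hypothesis and $(1+e)\frac\varepsilon2-e\le\frac{\varepsilon+e}2-e=-\frac r2$. The third is (3). ∎

***Proof of Theorem 3:***

**(I) The iterates stay close.** Let $D=\sqrt{2m}\,C\eta/(1-\beta)$ and $\bar\Sigma_t=\frac1m\sum_i\Sigma_{i,t}$. We claim that
$$\sum_i\|\Sigma_{i,t}-\bar\Sigma_t\|_F^2\le D^2,\quad\ \sum_i\|Y_{i,t}-\bar\Sigma_t\|_F^2\le\beta^2D^2,\quad\ \sum_i\|\Sigma_{i,t+1}-\bar\Sigma_t\|_F^2\le D^2.\tag{5}$$
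The first inequality is trivial at $t=1$. It implies the second, by the contraction property of $P$ applied to each matrix entry. Since $Y_{i,t}\in\mathcal S$ and projection is nonexpansive, $\|\Sigma_{i,t+1}-Y_{i,t}\|_F\le\sqrt2C\eta$. The third then follows from the triangle inequality and $\beta D+\sqrt{2m}\,C\eta=D$. Finally, the third implies the first at $t+1$, because the mean minimizes the sum of squared distances.

By (5), both $\Sigma_{j,t+1}$ and every $Y_{i,t}$ lie within $2D$ of $\Sigma_{j,t}$.

**(II) The planned cost.** Fix $\Sigma\in\mathcal S$ and let $\Phi_t=\sum_i\|\Sigma_{i,t}-\Sigma\|_F^2$. Points of $\mathcal S$ have Frobenius norm at most $\nu$ and nonnegative inner products, so $\Phi_1\le2m\nu^2$. Convexity and double stochasticity give $\sum_i\|Y_{i,t}-\Sigma\|_F^2\le\Phi_t$. Therefore
$$\Phi_{t+1}\le\sum_i\|Y_{i,t}-\eta L_{i,t}-\Sigma\|_F^2\le\Phi_t-2\eta\sum_iL_{i,t}\bullet(Y_{i,t}-\Sigma)+2mC^2\eta^2 .$$
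Sum over $t$ and replace each $Y_{i,t}$ by $\Sigma_{j,t}$. By (I), this changes each inner product by at most $2\sqrt2CD$, so
$$\sum_{t=1}^TL_t\bullet(\Sigma_{j,t}-\Sigma)\le\frac{m\nu^2}\eta+mC^2\Big(1+\frac{4\sqrt m}{1-\beta}\Big)\eta T.\tag{6}$$
This holds for any $\eta>0$ and any $T$.

**(III) The benchmark.** Let $M=A+BK^s$, so that $\|M^\ell\|\le\kappa(1-\gamma)^\ell$. Define
$$X^s=\sum_{\ell\ge0}M^\ell W(M^\ell)^\top,\qquad\Sigma^s=\begin{pmatrix}I\\K^s\end{pmatrix}X^s\begin{pmatrix}I\\K^s\end{pmatrix}^{\!\top}.$$
Then $X^s=MX^sM^\top+W$ and $\mathrm{Tr}(\Sigma^s)\le(1+\kappa^2)\kappa^2\lambda^2/\gamma\le\nu$. So $\Sigma^s\in\mathcal S$, and playing $\Sigma^s$ means applying $K^s$.

The benchmark trajectory satisfies $\widehat X^s_t\succeq(1-r)X^s$ with $r=q^{t-1}$. This is trivial at $t=1$, and Lemma 1 with $e=-r$, followed by (3), gives
$$\widehat X^s_{t+1}\succeq(1-r)X^s+rW\succeq(1-qr)X^s.$$
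By Lemma 1 again,
$$\widehat\Sigma^s_t\succeq(1-q^{t-1})\Sigma^s.\tag{7}$$

**(IV) The regret.** Suppose $T\ge T_*$. By (I), the iterates of agent $j$ satisfy $X_t-X_{t+1}\preceq2DI\preceq(2D/\sigma^2)W$. So Lemma 2 applies with $\varepsilon=4D/\sigma^2=\sqrt{T_*/T}\le1$. Combine it with (7), (6) and the bound $L_t\bullet\Sigma\le mC\nu$ on $\mathcal S$:
$$\begin{aligned}\mathrm{Regret}^j_T(\mathcal A)&\le\sum_{t=1}^TL_t\bullet(\Sigma_{j,t}-\Sigma^s)+mC\nu\sum_{t=1}^T\big(\varepsilon+(1+h)q^{t-1}\big)\\&\le\frac{m\nu^2}\eta+\left[mC^2\Big(1+\frac{4\sqrt m}{1-\beta}\Big)+mC\,\frac{4\sqrt{2m}\,C\nu}{(1-\beta)\sigma^2}\right]\eta T+\frac{2mC\nu^2(1+h)}{\sigma^2}.\end{aligned}$$
The bracket is at most $\rho$, term by term. Substituting $\eta=1/\sqrt{\rho T}$ gives (4), and $\rho=O(1/(1-\beta))$ gives the rate.

For $T<T_*$, use $X_t\preceq(\nu/\sigma^2)X_{t+1}$, which follows from (3). Lemma 1 then gives $\widehat\Sigma_{j,t}\preceq(1+h)(\nu/\sigma^2)^{t-1}\Sigma_{j,t}$ by induction. Since $\nu/\sigma^2\ge2$ and $J_T(K^s)\ge0$, summing over $t$ gives the second bound. ∎

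## Appendix B: The Printed Horizon Condition

***Proof of Proposition 4:*** We make one agent alternate between two stable closed loops whose product is unstable.

**(I) The system.** Take $A=\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$, $B=I$, $W=\sigma^2I$, $\lambda^2=2\sigma^2$, $\kappa=2$, $\gamma=\frac12$ and $C=13$. Then $\nu=128\sigma^2$, and $K^s=-A$ is $(\kappa,\gamma)$-strongly stable with $J_T(K^s)=O(T)$. Put
$$L^+=\mathrm{diag}(\tfrac15,7,12,1),\quad L^-=\mathrm{diag}(7,\tfrac15,1,12),\quad M^+=\begin{pmatrix}0&3/2\\1/10&0\end{pmatrix},\quad M^-=(M^+)^\top.$$
With $y=Ax+u$, and subscripts denoting coordinates,
$$\tfrac15x_1^2+7x_2^2+12u_1^2+u_2^2=4(x_1^2-y_1^2)+19(x_2^2-y_2^2)+16(y_1-\tfrac32x_2)^2+20(y_2-\tfrac1{10}x_1)^2.$$
Average this identity over $(x,u)\sim\mathcal N(0,\Sigma)$, where $\Sigma\in\mathcal S$ has gain $K$. Using (1), and exchanging coordinates for $L^-$, we get
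$$L^\pm\bullet\Sigma-23\sigma^2\ge16\sigma^2\|A+K-M^\pm\|_F^2.\tag{8}$$
The value $23\sigma^2$ is attained at the steady state of $K=M^\pm-A$. That covariance has trace below $17\sigma^2$, so it lies in $\mathcal S$.

**(II) The network.** The agents are the points of $\{\pm1\}^n$, with $n$ odd. Let $P$ be the transition matrix that flips each coordinate independently with probability $(1+\beta)/2$. Its second singular value is $\beta$. In round $t$, agent $i$ receives $L^+$ or $L^-$ according to the sign of $(-1)^t\sum_\ell i_\ell$.

Let $j=(1,\dots,1)$, $T=\lceil T_0\rceil$ and $\delta=1-\beta$. As $\delta\to0$ with $n$ and $\sigma$ fixed, the definitions give
$$T\sim\frac{c_n}{\sigma^4\delta},\qquad\eta\sim b\sigma^2\delta,\qquad b=\frac1{512\sqrt2\,C},$$
where $c_n>0$ depends only on $n$. We choose constants $a$, $n$, $\sigma$ in this order, put $N=\lceil a/\delta\rceil$, and take $\delta$ small.

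Let $Z_t^\pm$ be the iterates of a single agent that starts from $\Sigma_1$, uses step size $\eta$ and always receives $L^\pm$. A projected gradient step does not increase a linear objective, so (6) with $m=1$ gives
$$L^\pm\bullet Z^\pm_t-23\sigma^2\le\frac{\nu^2}{\eta t}+5C^2\eta.$$
For a large enough absolute constant $a$, this is at most $0.08\sigma^2$ for all $t\ge N$.

Now fix $t\le2N$ and let $\pm$ be the sign of $(-1)^t$. Let $I_r$ be the random walk with transition matrix $P$ and $I_0=j$. The coordinates of $(-1)^rI_r$ are independent with mean $\beta^r$. By Chebyshev's inequality, $\Pr(L_{I_r,t-r}\ne L^\pm)\le1/(n\beta^{2r})$. Applying nonexpansiveness to each update gives
$$\|\Sigma_{j,t+1}-Z^\pm_{t+1}\|_F\le\eta\sum_{r=0}^{t-1}\mathrm E\|L_{I_r,t-r}-L^\pm\|_F\le\frac{4CN\eta}{n\beta^{4N}}\ \xrightarrow[\delta\to0]{}\ \frac{4Cab\,e^{4a}}n\,\sigma^2 .$$
Choose $n$ so that $\sqrt2C$ times this limit is below $0.08\sigma^2$, a condition that does not involve $\sigma$. Then choose $\sigma$ with $c_n/\sigma^4>2a$, so that $T\ge2N+2$ for small $\delta$.

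**(III) Growth.** For $N\le t\le2N$ we now have $L^\pm\bullet\Sigma_{j,t+1}-23\sigma^2\le0.16\sigma^2$. By (8), the closed-loop matrices of agent $j$ in rounds $N+1,\dots,2N+1$ are alternately within $0.1$ of $M^+$ and of $M^-$ in every entry.

A matrix this close to $M^+$ sends any $v$ with $|v_2|\ge|v_1|$ to a vector $v'$ with $|v_1'|\ge1.3|v_2|\ge|v_2'|$. The symmetric statement holds for $M^-$. So the product of these closed-loop matrices has norm at least $1.3^N$.

The independent noise $w_{j,N}$ alone therefore gives $\mathrm E\|x_{j,2N+2}\|^2\ge\sigma^2\,1.3^{2N}$. Since $L_t\succeq I/5$ and $J_T(K^s)=O(1/\delta)$, the regret is $e^{\Omega(1/\delta)}$. ∎
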